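# Optimal Causal Inference of Group Effects in Confounded Non-Targeted Trials with Finitely Many Effect Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The treated subjects of a non-targeted trial fall into a few unknown groups, each with its own effect. Existing guarantees for untangling these groups need unbiased counterfactuals, which are doubtful when subjects choose their own treatment. We show that finiteness of the effect levels can replace this assumption. The counterfactuals may carry an unknown smooth bias that is larger than the effects, and there need not be a control group. A polynomial-time algorithm still recovers the number of groups, the groups, and all differences between their effects. We determine the minimax rate for these differences, up to logarithms, for every bias smoothness $s\ge2$. With $d$ features, $\ell$ levels and group boundaries of codimension one, the rate is $n^{-s/(2s+d)}$ for $d\ne2$ and $n^{-s/(2s+2-1/\ell)}$ for $d=2$. The results apply to the jumps of any regression function that is a smooth function plus a function with finite range.

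## 1 Introduction

Causal analysis usually starts by comparing treated subjects with untreated subjects who have similar features. This works if the features account for everything that links treatment to outcome. When people enroll themselves in an intervention, two things go wrong together. The treated population mixes groups that respond differently, and enrollment depends on traits that nobody recorded.

Mavroudeas, Magdon-Ismail, Bennett and Kuruzovich [1] address the first problem. Their pre-cluster and merge algorithm (PCM) consistently recovers an unknown finite number of effect levels, given unbiased counterfactuals. They identify this as their main practical assumption. We address both problems at once.

A treated subject has features $x\in[0,1]^d$, an observed outcome $v$, and an unobserved outcome $\bar v$ without treatment. An unknown function $h(x)\in\{0,\dots,\ell-1\}$ gives the subject's level. Among the treated, $\mathbb E[v-\bar v\mid x]=\mu_{h(x)}$, where $\mu_0<\dots<\mu_{\ell-1}$. The analyst has some guess $\bar y$ of the counterfactual and forms $z=v-\bar y$. Then
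$$
z=\mu_{h(x)}+b(x)+\xi,\qquad b(x)=\mathbb E[\bar v-\bar y\mid x],\qquad \mathbb E[\xi\mid x]=0. \tag{1}
$$
The setting of [1] is $b=0$. In general, $b$ collects hidden confounding and errors in the counterfactual model. With no controls, take $\bar y=0$, so that $b$ is the untreated outcome surface. We assume only that $b$ is Hölder of some order $s>0$. Three difficulties arise.

(i) A constant can be moved between $b$ and the levels. The most one can hope to learn is the *contrasts* $\theta_c=\mu_c-\mu_0$. These give all the effects once one effect is known, for example if the least responsive group is unaffected.

(ii) The bias can exceed the gaps between levels. Clusters with equal average $z$ need not share a level, so they cannot simply be merged.

(iii) (*The main difficulty.*) The information about the contrasts lies at the group boundaries. These are unknown and rough, and they are exactly where clusters mix levels.

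**Our Contribution.** As in [1], the boundaries have box dimension at most $d-\rho$, where $0<\rho\le1$ and the usual case is $\rho=1$. Put
$$D=d/\rho .$$
We observe $n$ independent copies of $(x,z)$. The formal assumptions A1–A6 are in Section 3. The notation $\tilde O$ hides powers of $\log n$, and upper bounds are uniform over all distributions satisfying the assumptions.

**Theorem 1.1.** *Let $s>0$. A polynomial-time algorithm that knows only $s$ and $\rho$ returns $\hat\ell,\hat\theta,\hat h$ such that, with probability $1-o(1)$:*

1. *$\hat\ell=\ell$.*
2. *$\max_c|\hat\theta_c-\theta_c|=\tilde O(n^{-s/(2s+D)})$.*
3. *The volume of $\{\hat h\neq h\}$, and the fraction of subjects in it, are $\tilde O(n^{-1/D})$.*

The bound proved for PCM, with no bias, is $O(n^{-1/(2D)})$ for both effects and memberships. Part 3 squares that bound, and is optimal up to logarithms even when $b=0$. Part 2 has the better exponent whenever $s\ge1$ and $D>2$.

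Our main theorem determines the best possible accuracy for the contrasts. Define
$$
d_\ell=1+\Big(1-\frac1\ell\Big)\big((s+1)D-2s-1\big),\qquad d_*=\operatorname{median}\{1,\ d_\ell,\ D\}. \tag{2}
$$

**Theorem 1.2.** *Let $s\ge1$ and $\epsilon_n=n^{-s/(2s+d_*)}$.*

1. *Suppose $s\ge2$, or $\ell\ge3$, or $D<3$. A polynomial-time algorithm that knows only $s$ and $\rho$ estimates all contrasts to within $\tilde O(\epsilon_n)$, with probability $1-o(1)$.*
2. *There is a constant $C$ such that every estimator of $\theta_1$ errs by at least $\epsilon_n/\log^C n$, with probability at least $\frac12-o(1)$, on some distribution satisfying the assumptions. This holds even if $\ell$ is known, $x$ is uniform and $z$ is binary.*

For $\rho=1$ and $s\ge2$, the minimax rates up to logarithms are:

| $d=1$ | $d=2$ | $d\ge3$ |
|:-:|:-:|:-:|
| $n^{-s/(2s+1)}$ | $n^{-s/(2s+2-1/\ell)}$ | $n^{-s/(2s+d)}$ |

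If the features are uniform and the boundary is a known coordinate hyperplane, averaging along it gives $n^{-s/(2s+1)}$ in every dimension. For an unknown boundary and $d\ge3$, this gain is lost entirely. The jump is the same all along the boundary, yet it is as hard to estimate as a $d$-variate regression function at one point. In the plane, part of the gain survives, and the size of that part depends on the number of levels.

The closest work on model (1) is by Vinas and Amini [2]. They use connectivity to prove that step-plus-smooth decompositions are identifiable from noiseless data, and they give a one-step consistency result for a kernel method. Our Lemma 3.2 is a noisy version of their connectivity argument, with $\ell$ unknown. Identifying effects from jumps is the principle of regression discontinuity [3]. Porter and Yu [4] treat an unknown cutoff in one dimension, and Cattaneo, Titiunik and Yu [5] treat known multivariate boundaries. For unknown multivariate boundaries, Gunsilius and Van Dijcke [6] prove consistency of jump estimates. Minimax rates for *locating* boundaries are well studied [7, 8, 9]. We know of no earlier minimax rates for jump *sizes* across an unknown boundary in the box-counting class. Other methods for effect subgroups, such as GATES [10] and causal $k$-means [11], assume randomization or no hidden confounding.

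Our proofs borrow several ideas. Multiplying outcomes of very close subjects comes from higher-order estimation of functionals [12]. Moment-matching priors come from [13, 14], and were used for location under one-sided contamination in [15]. Our random sets are a variant of Mandelbrot's [16], and we analyze them through the overlap of two independent copies, as in [17].

## 2 Algorithm: Pre-Cluster, Merge and Difference

The *$M$-grid* partitions $[0,1]^d$ into $M^d$ equal cubes, called cells. A cell is *pure* if $h$ is constant on it. Let $k=\lceil s\rceil$. For a cell $Q$ with center $x_Q$, fit a polynomial of degree less than $k$ to the data in $Q$ by least squares. Let $\hat z_Q$ be its value at $x_Q$.

> 1. [PRE-CLUSTER] Compute $\hat z_Q$ on a fine grid and a coarse grid.
> 2. [MERGE] Subtract a continuous function that leaves as few levels as possible.
> 3. Label the cells. The fine labels give $\hat h$.
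> 4. [DIFFERENCE] Take $k$-th differences of the coarse $\hat z_Q$, and sort them by label pattern.
> 5. Take medians within frequent patterns and solve for the contrasts.

**Step 1.** The fine grid has $M_0=\lfloor(n/\log^2n)^{1/d}\rfloor$. The coarse grid has $M_1=\lfloor n^{1/(d+2s\rho)}\rfloor$.

**Step 2.** Let $q=\lceil\log\log n\rceil$ and $\eta=1/\log q$. Let $\mathcal G$ consist of the continuous functions that are multilinear on each cell of the $q$-grid and have vertex values in $q^{-1}\mathbb Z\cap[-q,q]$. Find $g\in\mathcal G$ and $V\subset\mathbb R$, with $|V|$ as small as possible, such that
$$\operatorname{dist}\big(\hat z_Q-g(x_Q),\,V\big)\le\eta \tag{3}$$
for all but a fraction $1/\log n$ of the fine cells. Set $\hat\ell=|V|$. For each $g$, this is a problem of covering points on a line by intervals, which dynamic programming solves in polynomial time. There are $n^{o(1)}$ choices of $g$.

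**Step 3.** Write $V=\{V_0<\dots<V_{\hat\ell-1}\}$. The label of a cell $Q$, on any grid, is the index of the $V_c$ nearest to $\hat z_Q-g(x_Q)$. Let $\hat h(x)$ be the label of the fine cell containing $x$.

**Step 4.** For an $M$-grid, put $T=\lceil M^{1-\rho}\log^2n\rceil$. A *stencil* is a sequence $Q_0,\dots,Q_k$ of cells, equally spaced in a positive coordinate direction, with a step of between $1$ and $5T$ cells. For a function $u$ on cells, write
$$\nabla u=\sum_{j=0}^k(-1)^j\binom kj u(Q_j).$$
The stencil's *pattern* is the integer vector $a$ with $a_c=\nabla\mathbf 1\{\text{label}=c\}$. Its entries sum to zero. Differencing nearly cancels $b$, so a stencil of pure cells has $\nabla\hat z\approx a\cdot\theta$. A pattern is *frequent* if at least $T^2M^{d-1}/\log n$ stencils have it. There are $O(n^2)$ stencils in all.

**Step 5.** On the coarse grid, choose $\hat\ell-1$ linearly independent frequent patterns. Set $\hat\theta_0=0$ and solve, over the chosen $a$,
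$$a\cdot\hat\theta=\operatorname{median}\{\nabla\hat z:\text{ stencils with pattern }a\}.$$
If any step is undefined, the output is arbitrary.

**Extension for Low Dimension.** Medians protect against impure cells. When $D<3$, it can be better to cancel the impurity, using the identity $\prod_c(\theta_{h(x)}-\theta_c)=0$. A product over $\ell$ nearly identical subjects estimates the left side, although so few subjects cannot reveal their common level. Section 3.2 turns this into a correction step.

## 3 Optimal Rates: Proof of Theorems 1.1 and 1.2

We use the following assumptions on model (1).

**A1.** The features have an unknown density between $\delta$ and $1/\delta$ on $[0,1]^d$.

**A2.** There are $\ell\ge2$ levels $\mu_c\in[-L,L]$, at least $\kappa$ apart.

**A3.** Each group $h^{-1}(c)$ has volume at least $\beta$.

**A4.** The derivatives of $b$ of order at most $k-1$ are bounded by $L$. Those of order $k-1$ are $(s-k+1)$-Hölder with constant $L$.

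**A5.** $\mathbb E[e^{t\xi}\mid x]\le e^{\sigma^2t^2/2}$ for all real $t$. The noise law is unknown and may depend on $x$.

**A6.** For every $M$, at most $\alpha M^{d-\rho}$ cells of the $M$-grid are impure.

**Discussion of Assumptions.** Apart from A4, these follow [1]. Assumption A4 replaces unbiasedness. It allows large confounding but excludes a bias that jumps, which could not be told apart from a change in effect. For the lower bound the class must not be too small, and we take $L\ge1$, $\sigma\ge\frac12$, $\kappa,\beta\le1/(4\ell)$ and $\alpha\ge\alpha_0(d,\ell)$.

Throughout, $n$ is large and constants may depend on the parameters of the class. "With high probability" means with probability $1-o(1)$.

### 3.1 Proof of Theorem 1.1

We first record a standard fact about local polynomials, in a form that also covers the extension.

**Lemma 3.1.** *Consider independent trials, each producing at most one point of $[0,1]^d$. Suppose their total intensity lies between two constant multiples of $\nu$ everywhere, and $M^d\log^2n\le\nu\le n$. With high probability, every cell $Q$ of the $M$-grid holds $O(\nu/M^d)$ points, and the least squares fit at any $x\in Q$ is a linear combination of the responses in $Q$ with weights $O(M^d/\nu)$.*

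*Proof.* Let $\phi$ be the vector of monomials of degree less than $k$, rescaled to $Q$. The matrix $\Sigma=(M^d/\nu)\sum_{x_i\in Q}\phi(x_i)\phi(x_i)^\top$ has an expectation whose eigenvalues are bounded above and below. By Bernstein's inequality, each entry is within any fixed constant of its mean, except with probability $e^{-\Omega(\log^2n)}$. A union bound shows that $\Sigma$ and $\Sigma^{-1}$ are bounded in all cells. The entry for the constant monomial bounds the number of points. The weights are $(M^d/\nu)\phi(x)^\top\Sigma^{-1}\phi(x_i)$. ∎

Call a grid *admissible* if $M\ge n^{\Omega(1)}$ and $M^d\le n/\log^2n$. The fits reproduce polynomials of degree less than $k$. Taylor's theorem and A5 therefore give, with high probability, for all pure cells of an admissible grid,
$$
\hat z_Q=\mu_{h(x_Q)}+b(x_Q)+O\Big(M^{-s}+\sqrt{M^d\log n/n}\Big). \tag{4}
$$

The next lemma justifies the merge step. A continuous function that stays close to a small finite set must be nearly constant.

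**Lemma 3.2.** *With high probability, $\hat\ell=\ell$ and every pure cell of a given admissible grid is labeled correctly.*

*Proof.* The error in (4) is $o(\eta)$. Some member of $\mathcal G$ is within $O(q^{-\min(s,1)})=o(\eta)$ of $b$. Together with $V=\{\mu_c\}$, it satisfies (3) on all pure fine cells. By A6 this pair is feasible, so the chosen pair $(g,V)$ has $|V|\le\ell$.

Call a fine cell good if it is pure and satisfies (3). At a good center, $b-g$ is within $2\eta$ of the set $\{V_j-\mu_c\}$, which has at most $\ell^2$ points. The other cells have total volume at most $2/\log n$. Hence every point is within $O((\log n)^{-1/d})$ of a good center. Over that distance $b-g$ changes by $o(\eta)$, because $b$ is Hölder and $g$ is $O(q^2)$-Lipschitz.

The range of $b-g$ is thus an interval covered by $\ell^2$ intervals of length $6\eta$. So $b-g=b_0+O(\eta)$ for a constant $b_0$, and every pure cell of level $c$ has
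$$\hat z_Q-g(x_Q)=b_0+\mu_c+O(\eta).$$
By A3 each level has a good cell, so $V$ has a point within $O(\eta)$ of each $b_0+\mu_c$. These points are distinct by A2. Therefore $|V|=\ell$ and $V_c=b_0+\mu_c+O(\eta)$, and the labels are correct. ∎

This proves part 1. Errors of $\hat h$ lie in the impure fine cells, which form a fixed set of volume at most $\alpha M_0^{-\rho}=\tilde O(n^{-1/D})$. Markov's inequality bounds the number of subjects there, which proves part 3.

For part 2, we need many stencils that detect a boundary, whatever its shape.

**Lemma 3.3.** *Let $u$ be a function on the $M$-grid with at most $\ell$ values, none taken on more than a fraction $1-\beta/2$ of the cells. If $M\ge5T(k\ell+1)$, then at least $\beta T^2M^{d-1}/(24d)$ stencils have $\nabla u\ne0$.*

*Proof.* A *progression* is a full residue class modulo some step $m\le5T$ along a coordinate line of cells. It has more than $k\ell$ terms. If all its consecutive $k$-th differences vanish, then $u$ is a polynomial of degree less than $k$ along it. Some value occurs more than $k$ times, so this polynomial is constant. It therefore suffices to count progressions on which $u$ is not constant.

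Fix a line $\{0,\dots,M-1\}$ with $K$ such progressions. Independently draw $i,i'$ uniformly from the line and $m,m'$ uniformly from $\{T+1,\dots,2T\}$. Define $j\in[0,m)$ by $j\equiv i\pmod m$, and $j'\in[3T,3T+m')$ by $j'\equiv i'\pmod{m'}$.

Each value of $(m,j)$ has probability at most $2/T^2$. So $\mathbb P[u(i)\ne u(j)]\le2K/T^2$, and the same holds for $i',j'$.

Each value of $(j,j')$ has probability at most $4/T^2$. The points $j,j'$ are consecutive in a progression with step in $(T,5T)$. A progression arises from at most two such pairs, since it has at most two points in $[0,2T)$. So $\mathbb P[u(j)\ne u(j')]\le8K/T^2$. Altogether,
$$\mathbb P[u(i)\ne u(i')]\le12K/T^2 .$$

Two independent uniform cells of the grid have different values with probability at least $\beta/2$. Changing one coordinate at a time, we find a direction in which the left side averages at least $\beta/(2d)$ over the $M^{d-1}$ lines. Sum over these lines. ∎

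**Lemma 3.4.** *On an admissible grid, with high probability:*

(a) *the frequent patterns span $\{a\in\mathbb R^\ell:\sum_ca_c=0\}$;*

(b) *for each frequent pattern, all but a fraction $O(1/\log n)$ of its stencils consist of pure cells.*

*Proof.* There are $O(1)$ possible patterns, so $O(T^2M^{d-1}/\log n)$ stencils have an infrequent one. If (a) fails, some nonconstant $f\in\mathbb R^\ell$ is orthogonal to all frequent patterns. Put $u(Q)=f_{\text{label}(Q)}$. Then $\nabla u\ne0$ only on stencils with infrequent patterns. By Lemma 3.2, A3 and A6, each label occupies at least a fraction $\beta/2$ of the cells. Since $T=o(M)$, this contradicts Lemma 3.3.

Each cell lies in $O(T)$ stencils. The number of stencils containing an impure cell is therefore $O(TM^{d-\rho})=O(T^2M^{d-1}/\log^2n)$, which gives (b). ∎

By A4, $\nabla b=O((T/M)^s)$, where $b$ is evaluated at cell centers. By (4), every coarse stencil of pure cells with pattern $a$ has
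$$\nabla\hat z=a\cdot\theta+\tilde O\Big(M_1^{-\rho s}+\sqrt{M_1^d/n}\Big)=a\cdot\theta+\tilde O(n^{-s/(2s+D)}).$$
By Lemma 3.4(b), the medians in Step 5 obey the same bound. By Lemma 3.4(a), the linear system exists and is invertible. Its matrix is one of finitely many integer matrices, so its inverse is bounded. This proves part 2. ∎

**Note.** To see that part 3 is optimal up to logarithms, take a slab of width about $n^{-1/D}$ beside a flat boundary. Give its cubes of side about $n^{-1/d}$ independent random levels in $\{0,1\}$. Then A6 holds, and a constant fraction of these cubes contain no subject.

### 3.2 Proof of Theorem 1.2: The Upper Bound

From (2), $d_\ell\ge D$ exactly when $(\ell-1)s(D-2)\ge D-1$. This holds if $D\ge3$ and $(\ell-1)s\ge2$. Whenever $d_*=D$, Theorem 1.1 gives the result.

It remains to treat $D<3$ with $d_*=\max\{1,d_\ell\}$. Then $d\le2$. Put $\gamma=2s+d_*$ and $w=n^{-1/\gamma}$, which the algorithm computes using $\hat\ell$. The target error is $\tilde O(w^s)$. By (2),
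$$\gamma\ge2s+1>D,\qquad 2\gamma\ge2s+1+(s+1)D\ge\max\{(s+2)D,\ 2s+D\}.$$
Consequently
$$n^{-1/D}\le w^{1+s/2},\qquad n^{-s/(2s+D)}\le w^{s/2}. \tag{5}$$
Absorb $\mu_0$ into $b$, so that $\mathbb E[z\mid x]=b(x)+\theta_{h(x)}$. All bounds below hold with high probability.

**Pilot.** Run the algorithm on half the sample. On the grid with $M_2=\lceil w^{-1/2}\rceil$, fit a polynomial of degree less than $k$ in each cell to the residuals $z_i-\hat\theta_{\hat h(x_i)}$. Call the resulting function $\hat b$. Since $d\le2$, we have $M_2^d=O(1/w)$. Lemma 3.1, Theorem 1.1 and (5) give
$$
\|\hat b-b\|_\infty+\|\hat\theta-\theta\|_\infty
=\tilde O\Big(w^{s/2}+(nw)^{-1/2}+n^{-s/(2s+D)}+n^{-1/D}/w\Big)=\tilde O(w^{s/2}). \tag{6}
$$
The four terms come from approximation, noise, the error in $\hat\theta$, and the mislabeled subjects.

With the same half, label the grid with $M=\lceil w^{-1/\rho}\rceil$. It is admissible because $D<\gamma$. Choose $\ell-1$ independent frequent patterns on it. From now on we condition on this half of the sample.

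**Tuples.** Take a Poisson$(n/4)$ number of subjects from the other half. Form a grid with $M_3^d\asymp\max\{n,w^{-(s+1)D}\}$, and call its cells *grains*. Both the side of a grain and the total volume of the impure grains are $O(w^{s+1})$.

From each grain holding at least $\ell$ subjects, take the first $\ell$. Write their responses as $z_{(0)},\dots,z_{(\ell-1)}$, and let $x$ be the features of the first one. Define
$$
\tilde z=\hat b(x)+\hat\theta_{\hat h(x)}+\frac{\prod_{c=0}^{\ell-1}\big(z_{(c)}-\hat b(x)-\hat\theta_c\big)}{\prod_{c\ne\hat h(x)}\big(\hat\theta_{\hat h(x)}-\hat\theta_c\big)} .
$$
Different grains are independent. The intensity of the tuple locations is of order
$$M_3^d\,(n/M_3^d)^\ell\asymp\nu:=w^{-(2s+1)}.$$
Indeed, if $d_\ell\ge1$, then $\gamma\le(s+1)D$ and $\ell\gamma=2s+1+(\ell-1)(s+1)D$. If $d_\ell<1$, then $M_3^d\asymp n=\nu$.

**Lemma 3.5.** *Given all features, $\tilde z$ has bounded variance and mean $b(x)+\theta_{\hat h(x)}+R$, where*
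$$
R=\begin{cases}\tilde O(w^s)&\text{if the grain is pure and }\hat h(x)=h(x),\\ \tilde O(w^{s/2})&\text{if the grain is pure and }\hat h(x)\ne h(x),\\ O(1)&\text{if the grain is impure.}\end{cases}
$$

*Proof.* The factors in the numerator are independent with bounded second moments, and the denominator is bounded away from zero. This gives the variance bound and the third case.

Suppose the grain is pure, with level $j$. Put $e=b(x)+\theta_j-\hat b(x)-\hat\theta_j$, which is $\tilde O(w^{s/2})$ by (6). Since $b$ is Lipschitz, factor $j$ has mean $e+O(w^{s+1})$. Each other factor $c$ has mean $\hat\theta_j-\hat\theta_c+\tilde O(w^{s/2})$.

If $\hat h(x)=j$, the fraction has mean $e+\tilde O(w^s)$, which is the first case. Otherwise it has mean $\tilde O(w^{s/2})$, and (6) gives the second case. ∎

**Differencing.** Since $M^d\asymp w^{-D}$ and $D<2s+1$, Lemma 3.1 applies to the tuples $(x_i,\tilde z_i)$ on the $M$-grid. Fit polynomials to them. For a chosen pattern $a$, *average* the $k$-th difference of the fitted center values over all stencils with that pattern. The result is a linear statistic $\sum_iW_i\tilde z_i$.

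Each cell is in $O(T)$ of these stencils, and there are at least $T^2M^{d-1}/\log n$ of them. Also $T/M\asymp w\log^2n$. Hence
$$\sum_i|W_i|=O(1),\qquad\max_i|W_i|=O\big(1/(\nu w)\big)=O(w^{2s}).$$
The statistic therefore has conditional variance $O(w^{2s})$. By A4,
$$\sum_iW_ib(x_i)=O\big((T/M)^s+M^{-s}\big)=\tilde O(w^s).$$
By (5) and Markov's inequality, the second and third cases of Lemma 3.5 occur for $\tilde O(\nu w^{1+s/2})$ and $\tilde O(\nu w^{1+s})$ tuples respectively. Each of the three cases thus contributes $\tilde O(w^s)$ to $\sum_i|W_iR_i|$. We obtain
$$
\sum_iW_i\tilde z_i=a'\cdot\theta+\tilde O(w^s),\qquad a'_c=\sum_iW_i\mathbf 1\{\hat h(x_i)=c\}.
$$

The vector $a'$ is observed. Replacing $\hat h$ by $h$ changes it by $\tilde O(w^{s/2})$. After this replacement, every stencil of pure cells contributes exactly $a$ to the average. Lemma 3.4(b) now gives $a'=a+o(1)$. So the $\ell-1$ equations in $\theta_1,\dots,\theta_{\ell-1}$ have a bounded inverse, and solving them gives error $\tilde O(w^s)$. ∎

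### 3.3 Proof of Theorem 1.2: The Lower Bound

We lower a jump slightly and compensate with a smooth ramp in the bias. We then scatter tiny pieces of other groups beside the boundary, so that the data cannot reveal whether the ramp is there. Evenly scattered pieces would violate A6, so we place them on sparse random fractals.

**The two hypotheses.** Let $x$ be uniform and $z\in\{0,1\}$. Put $\gamma=2s+d_*$. Let $w$ be a power of two with $w\asymp n^{-1/\gamma}(\log n)^{-A}$, where $A$ is a large constant.

Let $\psi$ be a nonincreasing function of the first coordinate $x^{(1)}$, equal to $1$ up to $\frac12$ and to $0$ from $\frac12+w$ on. We obtain it by rescaling a fixed smooth function. Choose $\Delta\asymp w^s$ so that $\Delta\psi$ satisfies A4. The hypotheses are
$$
H_0:\ \ \mu_c=\tfrac13+\tfrac{c}{3\ell},\ \ b=0;\qquad\quad
H_1:\ \ \mu'_c=\mu_c-\Delta\mathbf 1\{c\ge1\},\ \ b=\Delta\psi .
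$$
Their first contrasts, denoted $\theta_1^0$ and $\theta_1^1$, differ by $\Delta$.

Under both, $\{x^{(1)}<\frac12\}$ is cut into equal strips of levels $1,\dots,\ell-1$, and $\{x^{(1)}\ge\frac12+w\}$ has level $0$. Outside the remaining *slab* of width $w$, the two regression functions agree. Assumptions A1–A5 hold however we label the slab, and all means lie in $[\frac14,\frac34]$.

If $d_*=1$, give the slab level $0$. The Kullback–Leibler divergence is $O(nw\Delta^2)=o(1)$, and we are done. From now on $d_*=\min\{D,d_\ell\}>1$, so
$$
\gamma\le2s+D,\qquad \gamma\le\frac{2s+1+(\ell-1)(s+1)D}{\ell}<(s+1)D. \tag{7}
$$

**Random fractals.** Divide the slab into cubes of side $r$, called *blocks*, where $r$ is the power of two in $(w^{1/\rho}/2,\,w^{1/\rho}]$. Build a random subset $F$ of a block by $J$ rounds of dyadic subdivision. In round $j$, if $\lfloor j/D\rfloor>\lfloor(j-1)/D\rfloor$, each surviving cube independently keeps one uniformly random child. Otherwise it keeps all $2^d$ children. The fraction surviving $j$ rounds is
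$$p_j=2^{-d\lfloor j/D\rfloor}\in[2^{-\rho j},2^{d-\rho j}].$$

Put $N=\lceil\log^2n\rceil$, and choose $J=O(\log n)$ so that $p:=p_J\asymp\Delta N^4$. In this section, *grains* are the dyadic cubes of side $\varepsilon=r2^{-J}$ in the slab. Each grain of the block lies in $F$ with probability $p$. We have $\varepsilon^d\asymp(wp)^D$ and $\varepsilon/w\le p$.

Let $\lambda=n\varepsilon^d$ be the expected number of subjects in a grain. By (7), $\lambda\le n^{-\Omega(1)}$. For large $A$, (7) and $s\ge1$ also give
$$
\begin{aligned}
N\,nr^dp^2&\le N^{O(1)}\,nw^{2s+D}=o(1),\\
w\varepsilon^{-d}\lambda^\ell\Delta^2&\le N^{O(1)}\,n^\ell w^{2s+1+(\ell-1)(s+1)D}=o(1),\\
w\varepsilon^{-d}\lambda^2(\Delta\varepsilon/w)^2&\le N^{O(1)}\,(nw^{2s+D})^2\,w^{1+(s-1)D}=o(1).
\end{aligned} \tag{8}
$$
For a large constant $m_0$, the probability that some grain holds more than $m_0$ subjects is at most $n\lambda^{m_0}=o(1)$. We compare outcome laws given the features, outside this event.

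**Lemma 3.6.** *Let $F,F'$ be independent copies in one block, and let $|F\cap F'|$ count their common grains. Then $\mathbb E(1+\lambda)^{|F\cap F'|}\le2$.*

*Proof.* Let $1+\lambda_j$ be the corresponding expectation inside a cube that has survived $j$ rounds in both copies. Then $\lambda_J=\lambda$. A thinning round gives $\lambda_{j-1}=2^{-d}\lambda_j$. Any other round gives
$$\lambda_{j-1}=(1+\lambda_j)^{2^d}-1\le2^d\lambda_j\,e^{2^d\lambda_j}.$$
Without the exponential factor, the solution would be
$$\bar\lambda_j=\lambda2^{d(J-j)}(p/p_j)^2\asymp\lambda2^{(d-2\rho)(J-j)}.$$
Up to constants, this is largest at $j=0$ or $j=J$. By (8), $\max_j\bar\lambda_j=O(\lambda+nr^dp^2)=o(1/J)$. Backward induction now gives $\lambda_j\le\bar\lambda_je^{(J-j)/J}$, so $\lambda_0=o(1)$. ∎

Next we show that, inside one grain, changing the hypothesis is almost the same as shifting two mixing parameters. This is where the number of levels enters.

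**Lemma 3.7.** *There are constants $C_0,t_*>0$ such that the following holds with $\tau=C_0\Delta$. For each grain $G$, hypothesis $H_i$ and $t\in[0,t_*]^2$, there is a random labeling of $G$ with these properties.*

(a) *It is constant, or has two pieces separated by a coordinate hyperplane. It is identically $0$ when $t=0$.*

(b) *The law $P^i_G(t)$ of the outcomes at any $m\le m_0$ given points of $G$ is affine in $t$, with bounded slopes. Its affine extension to $[-2t_*,2t_*]^2$ is a probability vector with entries bounded below by a positive constant.*

(c) *The entries of $P^1_G(t)-P^0_G(t+(\tau,-\tau))$ are $0$ if $m\le1$, are $O(\Delta\varepsilon/w)$ if $m<\ell$, and are $O(\Delta)$ in all cases.*

*Proof.* Let $\psi_G=\inf_G\psi$. Let $\mathcal L_c$ be the Lagrange polynomials for the nodes $\mu_0,\dots,\mu_{\ell-1}$, and define a matrix by $B_{cc'}=\mathcal L_c(\mu'_{c'}+\Delta\psi_G)$. Then $B=I+O(\Delta)$, its columns sum to one, and for every vector $\pi$,
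$$
\sum_c(B\pi)_c\,f(\mu_c)=\sum_c\pi_c\,f(\mu'_c+\Delta\psi_G)\quad\text{for all polynomials $f$ of degree less than }\ell. \tag{9}
$$

Put $e=(1,0,\dots,0)$, $u_2=(1-\ell,1,\dots,1)$ and $u_1=u_2+(Be-e)/\tau$. For large $C_0$, the vectors $u_1,u_2,B^{-1}u_1,B^{-1}u_2$ are bounded, sum to zero, and are positive in every coordinate $c\ge1$. For small $t\ge0$, we therefore have probability vectors
$$\pi^0(t)=e+t_1u_1+t_2u_2,\qquad\pi^1(t)=e+B^{-1}(t_1u_1+t_2u_2).$$
They satisfy
$$B\pi^1(t)=\pi^0(t+(\tau,-\tau)). \tag{10}$$

Under $H_i$, give $G$ the constant label $c$ with probability $\pi^i_c(t)$, with one change. Move probability $t_1/(C_0\theta_1^i)$ from the constant label $0$ to a *cut* labeling. The cut labeling is $1$ where $\psi-\psi_G>U$ and $0$ elsewhere, with $U$ uniform on $[0,1]$.

Property (a) is clear. At $t=0$ all outcome probabilities are at least $4^{-m_0}$, so (b) holds for small $t_*$. The $O(\Delta)$ bound in (c) holds because all weights and means in the two mixtures differ by $O(\Delta)$.

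For $m=1$, we compare means at a point $x$. By (9) and (10), both equal
$$\sum_c\pi^1_c(t)(\mu'_c+\Delta\psi_G)+(\Delta+t_1/C_0)(\psi(x)-\psi_G).$$

For $m<\ell$, first leave out the cut. Replacing $\Delta\psi$ by $\Delta\psi_G$ costs $O(\Delta\varepsilon/w)$. The probability of an outcome string is then a polynomial of degree $m$ in the common mean, so the two mixtures agree by (9) and (10). Restoring the cut adds a weight times an integral over $U$. The integrand vanishes unless $U=O(\varepsilon/w)$. Both the weight and the integrand are bounded, and both differ by $O(\Delta)$ between the two mixtures. This proves (c). ∎

It remains to hide the shift $\tau$. The next lemma does so with random fields that vanish on almost every grain.

**Lemma 3.8.** *There are random fields $\zeta^+,\zeta^-$ on the grains of a block, independent of the features and with values in $[0,t_*]$, with these properties.*

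(a) *Each is supported on a union of copies of $F$, and the expected number of copies is $O(1/N)$.*

(b) *Let $P_G(t)$, $t\in[0,2t_*]$, be any laws for the outcomes in the grains that are affine in the scalar $t$ and obey the bounds of Lemma 3.7(b). For a field $t=(t_G)$, write $P(t)=\bigotimes_GP_G(t_G)$. Then*
$$\|\mathbb EP(\zeta^+)-\mathbb EP(\zeta^-+\tau)\|_1\le Y,$$
*where $Y$ depends only on which grains hold subjects, and $\mathbb EY$ decays faster than every power of $n$.*

*Proof.* Put $a_*=t_*/N$. A. A. Markov's inequality states that $|f'(0)|\le(2N^2/a_*)\sup_{[0,a_*]}|f|$ for polynomials of degree at most $N$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi=\chi^+-\chi^-$ on $[0,a_*]$ with
$$
\int f\,d\chi=\frac\tau p\,f'(0)\quad(\deg f\le N),\qquad\|\chi\|\le\frac{2N^2\tau}{pa_*}=O(1/N). \tag{11}
$$
Taking $f=1$ shows that $\chi^+$ and $\chi^-$ have the same mass $\Lambda$.

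Draw a Poisson process of pairs $(a,F)$ with intensity $\chi^\pm\otimes\operatorname{law}(F)$, and let $\zeta^\pm=\sum a\mathbf 1_F$. If there are more than $N$ pairs, set $\zeta^\pm=0$ instead. This gives (a).

For (b) we interpolate. For $u\in[0,1]$, let $\nu_u=((1-u)\chi^++u\chi^-)\otimes\operatorname{law}(F)$ and
$$
\Pi_u=e^{-\Lambda}\sum_{j=0}^N\frac1{j!}\int P\Big(u\tau+\sum_{i\le j}a_i\mathbf 1_{F_i}\Big)\,d\nu_u^{\otimes j}.
$$
Then $\Pi_0$ and $\Pi_1$ are within $1/N!$ of the two laws in (b).

Differentiate this finite sum in $u$. The derivative of the integrand in the term $j=N$ contributes norm $O(n/N!)$, since at most $n$ grains are occupied. For $j<N$, pair the derivative of the integrand in term $j$ with the derivative of the measure in term $j+1$. The result is a mixture, of total weight at most one, of the signed measures
$$
\tau\sum_G\partial_GP(t)-\int\mathbb E_F\,P(t+a\mathbf 1_F)\,\chi(da). \tag{12}
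$$

Let $\mathcal O$ be the set of occupied grains, and put $U_G=P_G'/P_G(t_G)$. Under $P(t)$, the $U_G$ are independent, centered and bounded. Since each $P_G$ is affine,
$$
\mathbb E_F\,P(t+a\mathbf 1_F)=P(t)\sum_{S\subset\mathcal O}a^{|S|}\,\mathbb P[S\subset F]\prod_{G\in S}U_G .
$$
Integrate against $\chi$ and use (11). The terms with $|S|=1$ exactly cancel the first part of (12). All other terms with $|S|\le N$ vanish. The remaining products are orthogonal, and $a\le t_*/N$. By Cauchy–Schwarz, the squared $L^1$ norm of (12) is at most
$$\sum_{S\subset\mathcal O,\ |S|>N}(C/N)^{2|S|}\,\mathbb P[S\subset F]^2 .$$
This bound depends only on $\mathcal O$. Over the features, $\mathbb P[S\subset\mathcal O]\le\lambda^{|S|}$. Its expectation is therefore at most
$$(C/N)^{2N}\sum_S\lambda^{|S|}\,\mathbb P[S\subset F\cap F']=(C/N)^{2N}\,\mathbb E(1+\lambda)^{|F\cap F'|}\le2(C/N)^{2N},$$
by Lemma 3.6. Take square roots, integrate over $u$, and recall that $N\ge\log^2n$. ∎

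**The priors.** In each block, independently, draw the two coordinates of $t$ as independent fields:
$$t=(\zeta_1^+,\zeta_2^-)\ \text{ under }H_0,\qquad t=(\zeta_1^-,\zeta_2^+)\ \text{ under }H_1 .$$
Given $t$, label the grains independently as in Lemma 3.7.

**The priors are indistinguishable.** Start from $H_1$, and replace each $P^1_G(t_G)$ by $P^0_G(t_G+(\tau,-\tau))$. There are $w\varepsilon^{-d}$ grains, and each holds $m$ or more subjects with probability at most $\lambda^m$. Squared Hellinger distance is subadditive over products. By Lemma 3.7(b,c) and (8), its expectation for this replacement is
$$O\Big(w\varepsilon^{-d}\big[\lambda^2(\Delta\varepsilon/w)^2+\lambda^\ell\Delta^2\big]\Big)=o(1).$$

We now have the mixture of the laws $P^0$ at $(\zeta_1^-+\tau,\ \zeta_2^+-\tau)$. Condition on the second coordinate and apply Lemma 3.8, changing the first coordinate to $\zeta_1^+$. Then condition on the first and apply the lemma to $t_2\mapsto P^0_G(t_1,t_2-\tau)$, changing the second coordinate to $\zeta_2^-$. This is the mixture under $H_0$.

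There are polynomially many blocks, so these changes cost $o(1)$ in total. The two laws of the data are thus within $o(1)$ in total variation.

**The priors satisfy A6.** By Lemma 3.8(a) and Markov's inequality, with high probability the total number of copies of $F$ is at most the number of blocks. On this event, consider a grid of side $y$. The flat boundaries create impure cells of total volume $O(y)$. Every other impure cell meets a face or a cut of a grain in some copy of $F$. We bound the volume of these cells using $w\le2r^\rho$.

- If $y\ge r$, the cells meet the slab. Their volume is at most $w+2y=O(y^\rho)$.
- If $\varepsilon\le y<r$, choose $j$ with $r2^{-j}\asymp y$. The copies are covered by cubes of side $r2^{-j}$ with total volume at most $wp_j=O(y^\rho)$. Each such cube meets $O(1)$ cells.
- If $y<\varepsilon$, the grains involved have volume at most $wp=O(\varepsilon^\rho)$. The cells meeting their faces and cuts have volume $O(\varepsilon^\rho y/\varepsilon)=O(y^\rho)$.

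These constants depend only on $d$ and $\ell$, so A6 holds for $\alpha\ge\alpha_0(d,\ell)$.

An estimate of $\theta_1$ with error below $\Delta/2$ identifies the hypothesis. The two error probabilities of any test sum to at least $1-o(1)$, and each prior gives probability $1-o(1)$ to the class. Hence some distribution in the class forces an error of at least $\Delta/2$ with probability at least $\frac12-o(1)$. Since $\Delta\asymp\epsilon_n(\log n)^{-As}$, the theorem follows. ∎

## 4 Conclusion

Finitely many effect levels are enough to separate treatment effects from smooth hidden confounding, up to one additive constant. The confounding does not change the optimal exponent for learning group membership. For the contrasts, Theorem 1.2 expresses the difficulty as an effective dimension $d_*$ between $1$ and $d/\rho$.

The exponent is settled for all $s\ge2$. For $s\ge1$, the only open case is $\ell=2$, $D\ge3$ and $s<(D-1)/(D-2)$, where the effective dimension lies between $d_2$ and $D$. For $s<1$ we prove only the upper bound. The lower bound uses binary outcomes, and a known continuous noise law might permit faster rates. Our guarantees are asymptotic and we report no experiments. In particular, the search in Step 2 was chosen for a short proof and would need to be replaced in practice.
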